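\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[The eigenvalue of nonpositive type]
{A short proof of Wojtylak's limit theorem for the eigenvalue of
nonpositive type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wojtylak studied $H$--selfadjoint random matrices with one negative square,
obtained by bordering a hermitian matrix with an independent, normalized
column of centered i.i.d.\ entries of finite variance. He showed that if the
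hermitian block has a deterministic limit spectral distribution and the corner
entry tends to zero, then the eigenvalue of nonpositive type has a
deterministic limit in probability. This theorem is derived here from one
elementary inequality, applied at a single point of the upper half--plane.
Real and nonreal limits are covered by the same estimate.
\end{abstract}

\maketitle

\section*{Introduction}

Let $H=[-1]\oplus I_N$ and equip $\Comp^{N+1}$ with the indefinite inner
product $[x,y]=y^*Hx$. A matrix $X$ is called $H$--selfadjoint if
$[Xx,y]=[x,Xy]$ for all $x,y$, or equivalently if
\begin{equation}\label{X}
X=\matp{a & -b^*\\ b & C},\qquad
a\in\Real,\quad b\in\Comp^N,\quad C=C^*\in\Comp^{N\times N}.
\end{equation}
Exactly one eigenvalue of $X$ in the closed upper half--plane has an
eigenvector with $[x,x]\leq0$. It is called the eigenvalue of nonpositive type,
and it is usually studied through the function
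\begin{equation}\label{Q}
Q(z)=a-z+b^*(C-z)^{-1}b,\qquad z\in\Comp^+ .
\end{equation}
Wojtylak \cite[Theorem 6]{W} considered random matrices $X_N$ of the form
\eqref{X}, in which $a_N$ tends to zero, $\sqrt N\,b_N$ has centered i.i.d.\
entries of variance $s^2$ independent of $C_N$, and the eigenvalue distribution
of $C_N$ tends to a measure $\mu_0$; see (R0)--(R2) below. His main theorem
says that the eigenvalue of nonpositive type $\beta_N$ converges in probability
to the generalized zero of nonpositive type (GZNT) $\beta_0$ of
$$
Q_0(z)=-z+s^2\int_\Real\frac{d\mu_0(t)}{t-z}.
$$
The difficulty is that $\beta_0$ may be real and lie inside the support of
$\mu_0$, where the theorems of Hurwitz and Rouch\'e do not apply.

The proof in \cite{W} has four steps. First, $\beta_N$ is identified with the
GZNT of the function $Q_N$ given by \eqref{Q}, by going through the four
possible canonical forms of $(X_N,H)$. Next, $Q_N$ is shown to converge
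pointwise. This is then upgraded to weak convergence of the underlying random
spectral measures. Finally, the continuity of the GZNT is taken from the work
of Langer, Luger and Matsaev \cite{LLM} on generalized Nevanlinna functions.
The later combinatorial treatment of the Wigner case \cite{PW1} relies on the
same continuity, while \cite{PW2} gives rates of convergence for Wigner and
Marchenko--Pastur type ensembles. There are other ways to carry out the last
step. For truncations of Jacobi matrices it is done in
\cite[Corollary II.5]{DPW} by passing to subsequences in the factorization of
generalized Nevanlinna functions. One may also regard the GZNT as the
Denjoy--Wolff point of $z\mapsto z+Q(z)$ and use the continuity theorem of
Heins \cite{He}, for which Belinschi, Bercovici and Ho \cite{BBH} gave a proof
based on compactness and the Nevanlinna representation.

In the present paper only the second of the four steps is kept, and it is
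needed at just one point. The other three are replaced by Lemma \ref{key},
which says that the eigenvalue of nonpositive type $\beta$ of $X$ satisfies
$$
|z-\beta+Q(z)|^2\leq\norm b^2
\left(\frac{\IM Q(z)}{\IM z}+\frac{2|Q(z)|}{|z-\bar\beta|}\right),
\qquad z\in\Comp^+ .
$$
To prove it we expand one inner product and apply the Cauchy--Schwarz
inequality. Wojtylak's theorem, in full generality, follows at once in
Theorem \ref{main}. The argument involves no canonical forms, no compactness
and no theorem on analytic functions. As a complement, we recover in
Theorem \ref{realev} the limit distribution of the real eigenvalues
\cite[Theorem 7]{W}, without the assumption made there that the entries of
$b_N$ have a continuous law.

Several ingredients are well known. The identities \eqref{gram} are instances
of the formula that expresses the Nevanlinna kernel of a $Q$--function as a
Gram matrix, cf.\ \cite{KL}. A Cauchy--Schwarz comparison of two resolvent
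vectors appears in Biane's study \cite{B} of free convolution with the
semicircle law, which is governed by the same function $Q_0$.
Proposition \ref{conv} is the standard law of large numbers for quadratic
forms, see e.g.\ \cite{Y}. Our contribution is the inequality above and the
reduction that it gives.

\section{Zeros of nonpositive type}

For a probability measure $\mu_0$ on $\Real$ and $s\geq0$ put
\begin{equation}\label{Q0}
\hat\mu_0(z)=\int_\Real\frac{d\mu_0(t)}{t-z},\qquad
Q_0(z)=-z+s^2\hat\mu_0(z),\qquad z\in\Comp^+ .
\end{equation}
A point $\beta_0$ is a \textit{GZNT} of $Q_0$ if either $\beta_0\in\Comp^+$
and $Q_0(\beta_0)=0$, or $\beta_0\in\Real$ and $Q_0(z)/(z-\beta_0)$ has a
non--tangential limit $c\in(-\infty,0]$ at $\beta_0$. There is exactly one
such point \cite{L}. This classical fact serves only to name the limit in
Theorem \ref{main}. What the proof uses is the following consequence of the
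definition.

\begin{lem}\label{test}
If $\beta_0$ is a GZNT of $Q_0$, then there are points $z_k\in\Comp^+$ with
$$
z_k\to\beta_0,\qquad Q_0(z_k)\to0,\qquad
\lim_{k\to\infty}\frac{\IM Q_0(z_k)}{\IM z_k}\in(-\infty,0].
$$
\end{lem}

\begin{proof}
If $\beta_0\in\Comp^+$, take $z_k=\beta_0$. Otherwise take
$z_k=\beta_0+\ii/k$, so that $Q_0(z_k)=(c+o(1))\,\ii/k$.
\end{proof}

\section{An inequality for $H$--selfadjoint matrices}

Let $X$ be as in \eqref{X}. We call $\beta\in\Comp^+\cup\Real$ an
\textit{eigenvalue of nonpositive type} of $X$ if $Xx=\beta x$ for some
$x\neq0$ with $[x,x]\leq0$. By Pontryagin's theorem \cite{P,GLR} there is
exactly one such $\beta$. Again, the proof of Theorem \ref{main} uses only the
definition. By $\norm\cdot$ we denote the euclidean norm and the corresponding
operator norm.

\begin{lem}\label{key}
Let $X$ and $Q$ be given by \eqref{X} and \eqref{Q}, and let $\beta$ be an
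eigenvalue of nonpositive type of $X$. Then for every $z\in\Comp^+$
\begin{equation}\label{ineq}
|z-\beta+Q(z)|^2\leq\norm b^2
\left(\frac{\IM Q(z)}{\IM z}+\frac{2|Q(z)|}{|z-\bar\beta|}\right).
\end{equation}
\end{lem}

\begin{proof}
A nonzero vector with $[x,x]\leq0$ has a nonzero first coordinate, so we may
scale the eigenvector $x$ to make this coordinate $1$. Put $w=-(C-z)^{-1}b$ and
write
$$
x=\matp{1\\ v},\qquad y=\matp{1\\ w},\qquad e=\matp{1\\ 0}.
$$
Then
\begin{equation}\label{eig}
Xx=\beta x,\qquad Xy=zy+Q(z)e,
\end{equation}
and $[e,x]=[e,y]=-1$. Since $X$ is $H$--selfadjoint, the number
$[Xy,y]=z[y,y]-Q(z)$ is real, and $z[y,x]-Q(z)=[Xy,x]=[y,Xx]=\bar\beta[y,x]$.
As $z\neq\bar\beta$, this gives
\begin{equation}\label{gram}
[y,y]=\frac{\IM Q(z)}{\IM z},\qquad [y,x]=\frac{Q(z)}{z-\bar\beta}.
\end{equation}
The first coordinate of $y-x$ vanishes and $[x,x]\leq0$. Hence
$$
\norm{w-v}^2=[y-x,y-x]\leq[y,y]-2\RE[y,x]
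\leq\frac{\IM Q(z)}{\IM z}+\frac{2|Q(z)|}{|z-\bar\beta|}.
$$
On the other hand, the first coordinates in \eqref{eig} read $a-b^*v=\beta$
and $a-b^*w=z+Q(z)$. Thus $z-\beta+Q(z)=-b^*(w-v)$, and \eqref{ineq} follows
from the Cauchy--Schwarz inequality.
\end{proof}

\section{The random model}

From now on
$$
X_N=\matp{a_N & -b_N^*\\ b_N & C_N}
$$
is a random matrix of the form \eqref{X}, $Q_N$ is the corresponding function
\eqref{Q}, and $\beta_N$ is the eigenvalue of nonpositive
type\footnote{It is a random variable. Indeed, the conditions $Xx=\beta x$,
$\norm x=1$, $[x,x]\leq0$, $\IM\beta\geq0$ are preserved under limits, so
$\beta$, being unique, is a continuous function of $X$ for fixed $N$.}
of $X_N$. Let $\nu_N$ be the empirical distribution of the eigenvalues of
$C_N$. We work under the following hypotheses.
\begin{itemize}
\item[(R0)] $a_N\to0$ in probability.
\item[(R1)] $b_N=N^{-1/2}[\xi_1,\dots,\xi_N]^\top$ is independent of $C_N$,
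and the $\xi_j$ are real or complex i.i.d.\ variables with $E\xi_j=0$ and
$E|\xi_j|^2=s^2<\infty$.
\item[(R2)] $\nu_N\to\mu_0$ weakly in probability, where $\mu_0$ is a
deterministic probability measure.
\end{itemize}
These are the hypotheses of \cite{W}, except that $a_N$ is not required to be
independent of the other entries. The function $Q_0$ is given by \eqref{Q0}.

The next statement corresponds to \cite[Proposition 4]{W}. The mean square
estimate used there needs $E|\xi_1|^4<\infty$, which is not part of (R1), so
we truncate the diagonal terms.

\begin{prop}\label{conv}
Under {\rm(R0)--(R2)} one has $\norm{b_N}^2\to s^2$ and $Q_N(z)\to Q_0(z)$ in
probability, for each $z\in\Comp^+$.
\end{prop}

\begin{proof}
Let $A\in\Comp^{N\times N}$ be deterministic with $\norm A\leq1$, so that
$|A_{jj}|\leq1$ and $\sum_{j,k}|A_{jk}|^2\leq N$. Put $L=N^{1/4}$ and split
$|\xi_j|^2=p_j+r_j$, where $p_j=\min(|\xi_j|^2,L)$. Then
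$$
Nb_N^*Ab_N-s^2\tr A=\sum_{j\neq k}A_{jk}\bar\xi_j\xi_k
+\sum_jA_{jj}(p_j-Ep_j)+\sum_jA_{jj}(r_j-Er_j).
$$
The products $\bar\xi_j\xi_k$ with $j<k$ are orthogonal in $L^2$ and have norm
$s^2$, and the same holds for those with $j>k$. So the first sum has
$L^2$--norm at most $2s^2\sqrt N$. The second has $L^2$--norm at most
$L\sqrt N$, and the third has $L^1$--norm at most $2NEr_1$. Therefore
$$
E\left|b_N^*Ab_N-s^2\frac{\tr A}N\right|
\leq\frac{2s^2+N^{1/4}}{\sqrt N}+2E\big(|\xi_1|^2-N^{1/4}\big)_+ .
$$
The right-hand side does not depend on $A$ and tends to zero. The choice
$A=I_N$ gives the first claim. Conditioning on $C_N$ and choosing
$A=(\IM z)(C_N-z)^{-1}$, we get
$$
b_N^*(C_N-z)^{-1}b_N-s^2\int_\Real\frac{d\nu_N(t)}{t-z}\to0
$$
in probability. The integrand is bounded and continuous, so the second claim
follows from (R2) and (R0).
\end{proof}

\section{Main results}

\begin{thm}[{\cite[Theorem 6]{W}}]\label{main}
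Assume {\rm(R0)--(R2)} and let $\beta_0$ be the GZNT of
$Q_0(z)=-z+s^2\hat\mu_0(z)$. Then $\beta_N\to\beta_0$ in probability.
\end{thm}

\begin{proof}
Fix $\eps>0$. For $z\in\Comp^+$ put
$$
\Delta_N(z)=2|Q_N(z)|^2+2\norm{b_N}^2
\left(\frac{\IM Q_N(z)}{\IM z}+\frac{2|Q_N(z)|}{\eps}\right),
$$
and define $\Delta_0(z)$ in the same way, with $Q_0$ and $s^2$ in place of
$Q_N$ and $\norm{b_N}^2$. By Lemma \ref{test} we can fix a deterministic point
$z\in\Comp^+$ with
$$
|z-\beta_0|<\eps,\qquad \Delta_0(z)<\eps^2 .
$$
If $|\beta_N-\beta_0|\geq2\eps$, then
$|z-\bar\beta_N|\geq|z-\beta_N|\geq\eps$, and Lemma \ref{key} gives
$$
\eps^2\leq|z-\beta_N|^2\leq2|Q_N(z)|^2+2|z-\beta_N+Q_N(z)|^2\leq\Delta_N(z).
$$
By Proposition \ref{conv}, $\Delta_N(z)\to\Delta_0(z)<\eps^2$ in probability.
Consequently,
\[
P(|\beta_N-\beta_0|\geq2\eps)\leq P(\Delta_N(z)\geq\eps^2)\to0.\qedhere
\]
\end{proof}

The proof of the main theorem is now complete, and the rest of the paper
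consists of complements. The normalized eigenvector from Lemma \ref{key} also
describes the remaining spectrum. Let $\tau_N=\frac1N\sum_\zeta\delta_\zeta$,
where $\zeta$ runs over the real eigenvalues of $X_N$, repeated according to
algebraic multiplicity. In \cite{W} up to three copies of $\beta_N$ are left
out of this sum, which does not affect the limit. The proof below rests on a
comparison of eigenvalue counts; for such estimates in general Pontryagin
spaces see \cite{Ph}.

\begin{thm}[{cf.\ \cite[Theorem 7]{W}}]\label{realev}
Under {\rm(R2)} one has $\tau_N\to\mu_0$ weakly in probability.
\end{thm}

\begin{proof}
We drop the index $N$ from the matrices and take $x$ and $v$ as in the proof
of Lemma \ref{key}. Then $\norm v\leq1$ and $b=-(C-\beta)v$. With
$D=(I-vv^*)^{1/2}$ we have
$$
\matp{1&0\\ -v&I}X\matp{1&0\\ v&I}=\matp{\beta&-b^*\\ 0&C+vb^*},
\qquad C+vb^*=\bar\beta+D^2(C-\bar\beta).
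$$
Hence the eigenvalues of $X$ are $\beta$ together with those of
$M=\bar\beta+D(C-\bar\beta)D$. Since $D$ is the identity on $v^\perp$, the
matrices $M$ and $C$ have the same compression $C'$ to $v^\perp$. If $\beta$
is real, then $M$ is hermitian. If it is not, then $[x,x]=0$, because
$[Xx,x]=\beta[x,x]$ is real. In that case $D$ is the orthogonal projection
onto $v^\perp$ and $M=[\bar\beta]\oplus C'$.

By Cauchy's interlacing theorem, compressing a hermitian matrix to a subspace
of codimension at most one lowers the number of eigenvalues in $(-\infty,t]$
by $0$ or $1$. So in both cases
$$
\sup_{t\in\Real}\big|\tau_N((-\infty,t])-\nu_N((-\infty,t])\big|\leq\frac2N,
$$
and the claim follows from (R2).
\end{proof}

\section{Two examples}

We indicate how the point $z$ is chosen in the two models of
\cite[Section 5]{W}.

Let first $X_N=N^{-1/2}H[x_{ij}]_{i,j=0}^N$, where $x_{ij}=x_{ji}$ $(i\leq j)$
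are real, centered and i.i.d.\ with variance $s^2>0$. By Wigner's theorem
\cite[Section 2.1]{AGZ}, (R2) holds with the semicircle law on $[-2s,2s]$, and
$$
Q_0(z)=\tfrac12\big(-3z+\sqrt{z^2-4s^2}\big),
$$
where the square root is taken in $\Comp^+$. This function vanishes at
$\beta_0=\ii s/\sqrt2$. Thus the convergence $\beta_N\to\ii s/\sqrt2$ is read
off from the two numbers $Q_N(\beta_0)$ and $\norm{b_N}$.

In the second model $\beta_0$ is real, and we obtain a rate by letting $z$
depend on $N$. Note that in the setting of Lemma \ref{key}
\begin{equation}\label{third}
|z-\beta|\leq|Q(z)|+\big(2\norm b^2|Q(z)|\big)^{1/3}
\qquad\text{whenever }\IM Q(z)\leq0 .
\end{equation}
Indeed, if $r=|z-\beta|-|Q(z)|$ is positive, then $|z-\bar\beta|\geq r$ and
\eqref{ineq} yields $r^2\leq2\norm b^2|Q(z)|/r$.

Let now $a_N=0$ and $C_N=\diag(c_1,\dots,c_N)$, where the $c_j$ are i.i.d.\
with density $3t^2/2$ on $[-1,1]$. Let (R1) hold with the critical variance
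$s^2=1/3$, and assume in addition that $m=E|\xi_1|^4<\infty$. Then
$$
Q_0(z)=\frac{z^2}2\int_{-1}^1\frac{dt}{t-z},\qquad
Q_0(\ii\eta)=-\ii\eta^2\arctan\frac1\eta\quad(\eta>0),
$$
so $\beta_0=0$ lies inside the support of $\mu_0$. The difference
$Q_N(\ii\eta)-Q_0(\ii\eta)$ is the average of $N$ centered i.i.d.\ variables
of variance at most $mEc_1^{-2}=3m$. By Chebyshev's inequality its modulus is
at most $\eta^2/3$ with probability at least $1-27m/(N\eta^4)$. On this event,
for $\eta\leq1$, we have $\IM Q_N(\ii\eta)\leq0$ and
$|Q_N(\ii\eta)|\leq2\eta^2$, and \eqref{third} gives
$$
|\beta_N|\leq\eta+2\eta^2+\big(4\norm{b_N}^2\eta^2\big)^{1/3}.
$$
Taking $\eta=KN^{-1/4}$ with $K$ large, we conclude that $N^{1/6}\beta_N$ is
bounded in probability. We do not claim that this rate is optimal.

\end{document}
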